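# Double Integrator Consensus on Switching Digraphs with Prescribed Laplacian Eigenvalues: The Exact Exponent of the Required Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies $N$ double integrators that use a common static gain $[k_p\ \ k_v]$ and are sampled synchronously at arbitrary intervals shorter than $\bar h$. The weighted directed graph may change at every sampling instant. It is only known that the nonzero Laplacian eigenvalues of each graph have real parts in $[\alpha,\beta]$, where $\alpha>0$. For symmetric graphs, this information is known to yield a gain that is independent of $N$. For directed graphs we show that a gain ensuring consensus still exists for each $N$, but that the least possible value of $\alpha k_v^2/k_p$ is $e^{(\gamma+o(1))N}$. Here $\gamma=\kappa/\theta$, $\kappa=\beta/\alpha$, and $\theta\ge e$ solves $\theta(\log\theta-1)=\kappa-1$. The best guaranteed convergence rate is $e^{-(\gamma+o(1))N}$. Explicit gains attain both exponents. The matching lower bound uses only acyclic graphs with at most two neighbors per agent.

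## 1 Introduction

Double integrators are the basic model for coordinating agents with inertia [2]. A controller for such a network is usually designed before the communication graph is known. It is therefore useful to know how little information about the graph is enough.

On a fixed graph with continuous communication, the Laplacian eigenvalues give a complete answer. Consensus holds exactly when the damping $k_v^2/k_p$ exceeds a threshold computed from them [3]. This threshold grows polynomially on directed rings, where complex eigenvalues approach the origin [4]. Arbitrary switching among connected undirected graphs can also be handled by a constant gain [5]. For switching directed graphs, a common approach is to impose a dwell time [2, 6].

The starting point of this article is the work of Sevim and Goren-Sumer [1]. They allow nonuniform sampling and a new graph at every sample, and they require the nonzero eigenvalues to lie in a prescribed interval. Their gain depends only on that interval and on the sampling bound, so it serves networks of every size. Their graphs are symmetric (called balanced in [1]), and general graphs are left for future study. We keep their eigenvalue hypothesis, drop symmetry, and ask: *how much damping is needed when the eigenvalues are all that is known?*

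Related results exist for single integrators. Exponentially small rates on switching rooted graphs are guaranteed in [7, 8] under a positive lower bound on the nonzero weights. Exponentially slow convergence under switching is exhibited in [9]. An eigenvalue hypothesis gives no lower bound on the weights. Nor does it give expansion independent of $N$, as Mehta and Schulman showed [10]. We know of no earlier result that determines the required damping, or the exponent of the best rate, from an eigenvalue region under directed switching.

In this work both exponents are found. Suppose the real parts of the nonzero eigenvalues lie in $[\alpha,\beta]$, and let $\kappa=\beta/\alpha$. Define $\theta\ge e$ and $\gamma$ by

$$\theta(\log\theta-1)=\kappa-1,\qquad \gamma=\frac{\kappa}{\theta}. \tag{1}$$

Among common static gains that ensure consensus for all such graph sequences and all sampling intervals in $(0,\bar h)$, the least damping is $e^{(\gamma+o(1))N}$. The best guaranteed rate is $e^{-(\gamma+o(1))N}$. Even if all nonzero eigenvalues are equal, the required damping is $e^{N/e+o(N)}$.

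For sufficiency, we use the potential $\sum_i\log f_i(1-f_i)$ of a single integrator network. If this potential grows slowly while the agents are far apart, the matrix-tree theorem makes the product of the nonzero eigenvalues too small. A bound on principal minors makes this argument sharp. For necessity, we construct an exact growing solution in which the agents take turns in a queue behind a leader.

Section 2 collects the graph and matrix tools. Section 3 states the problem and relates it to single integrators. Section 4 proves the two bounds, Section 5 evaluates them, and Section 6 concludes.

Logarithms are natural, $\mathbf 1$ is the vector of ones, and $\operatorname{osc}x=\max_i x_i-\min_i x_i$. The principal submatrix of $L$ on an index set $A$ is $L_A$, with $\det L_\emptyset=1$. Throughout, $N\ge2$.

## 2 Preliminaries

### 2.1 Graph Theory

A graph on $V=\{1,\dots,N\}$ is given by weights $w_{ij}\ge0$ with $w_{ii}=0$. Node $j$ is a neighbor of $i$ if $w_{ij}>0$. The in-degrees are $d_i=\sum_jw_{ij}$, and the Laplacian is $L=\operatorname{diag}(d_i)-(w_{ij})$. Its eigenvalues are written $0,\lambda_2,\dots,\lambda_N$.

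We normalize $\alpha=1$, which is justified in Section 3, and use two classes.

- $\mathcal L_N$ consists of all Laplacians with $1\le\operatorname{Re}\lambda_j\le\kappa$ for $j\ge2$.
- $\mathcal A_N$ consists of the Laplacians of acyclic graphs in which one node has no neighbor, and every other node has at most two neighbors and in-degree $1$ or $\kappa$.

An acyclic graph has a triangular Laplacian after relabeling. Hence $\mathcal A_N\subset\mathcal L_N$, and the nonzero eigenvalues of a member of $\mathcal A_N$ belong to $\{1,\kappa\}$.

Since $\operatorname{tr}L^2=\sum_i d_i^2+\sum_{i,j}w_{ij}w_{ji}$, every $L\in\mathcal L_N$ satisfies

$$d_i\le\operatorname{tr}L\le(N-1)\kappa,\qquad \sum_i d_i^2\le\operatorname{tr}L^2\le N\kappa^2. \tag{2}$$

**Theorem 1** (matrix-tree theorem for principal minors [11]). *For $A\subsetneq V$,*

$$\det L_A=\sum_{\varphi}\prod_{i\in A}w_{i\varphi(i)},$$

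*where the sum is over the maps $\varphi:A\to V$ that have no cycle.*

In particular, $0\le\det L_A\le\prod_{i\in A}d_i$. Also,

$$\tau:=\prod_{j=2}^N\lambda_j=\sum_{o\in V}\det L_{V\setminus\{o\}}$$

is the total weight of all spanning trees, where $o$ is the root.

### 2.2 Contraction of Stochastic Matrices

The next lemma is the standard construction of Rota and Strang [12].

**Lemma 1.** *Let $0<\epsilon<1$ and let $\mathcal P$ be a family of row stochastic matrices. Suppose that $\operatorname{osc}(P_M\cdots P_1x)\le(1-\epsilon)\operatorname{osc}x$ for all $x$ and all $P_1,\dots,P_M\in\mathcal P$. Then there is a seminorm with kernel $\mathbb R\mathbf 1$ such that $|Px|\le(1-\epsilon/M)|x|$ for all $P\in\mathcal P$.*

*Proof.* Put $c=1-\epsilon/M$, so that $c^M\ge1-\epsilon$. Define $|x|=\sup c^{-k}\operatorname{osc}(P_k\cdots P_1x)$, taken over all products of length $k\ge0$. Stochastic matrices do not increase $\operatorname{osc}$. Splitting a product into blocks of length $M$ therefore gives $\operatorname{osc}x\le|x|\le\operatorname{osc}x/(1-\epsilon)$. The definition gives $|Px|\le c|x|$. ∎

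### 2.3 Bounds on Principal Minors

Eigenvalue interlacing is not available for nonsymmetric matrices. The following estimate takes its place. Let

$$E_N=\min_{q=1,2,\dots}\left(N^{1-1/q}+\frac Nq\right).$$

Then $E_N\ge\sqrt N$. The choice $q=\lfloor\log N/\log\log N\rfloor$ shows that $E_N=O(N\log\log N/\log N)$.

**Lemma 2.** *Let $L\in\mathcal L_N$, let $A\subsetneq V$ have $N-1-m$ elements, and suppose $\det L_A>0$. Then*

$$\log\frac{\det L_A}{\tau}\le\frac{X}{\theta}+E_N,\qquad X:=(N-1)\kappa-\operatorname{tr}L-m(\kappa-1).$$

*Proof.* **Case $X\ge0$.** It suffices to bound the left side by $E_N$. Take the minimizing $q$, and put $t=N^{-1/q}$ and $G=(tI+L)^{-1}$. For $d\ge\max_i d_i$ and any index set $C$,

$$(tI+L_C)^{-1}=\sum_{k\ge0}\frac{(dI-L_C)^k}{(t+d)^{k+1}}.$$

This matrix is nonnegative, and its entries increase when $C$ is enlarged. By Cramer's rule,

$$\frac{\det(tI+L_{C\setminus\{i\}})}{\det(tI+L_C)}\le G_{ii}\qquad(i\in C).$$

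Remove the nodes outside $A$ one at a time. Since all principal minors of $L$ are nonnegative, we obtain

$$\det L_A\le\det(tI+L_A)\le\det(tI+L)\prod_{i\notin A}G_{ii}.$$

As $|\lambda_j|\ge1$, we have $\det(tI+L)\le t\tau(1+t)^{N-1}\le\tau e^{tN}$.

Next we compare diagonal entries with traces of powers, a device familiar from the nonnegative inverse eigenvalue problem [13]. Since $G$ is nonnegative,

$$\sum_iG_{ii}^q\le\operatorname{tr}G^q\le t^{-q}+N-1\le2N.$$

The inequality $\log x\le x/e$ now gives $\sum_{i\notin A}\log G_{ii}\le 2N/(eq)\le N/q$. Thus $\log(\det L_A/\tau)\le tN+N/q=E_N$.

**Case $X<0$.** Put $\Lambda=\sum_{j\ge2}(\kappa-\operatorname{Re}\lambda_j)\ge0$, so that $X=\Lambda-m(\kappa-1)$. In this case $\kappa>1$. The numbers $\xi_i=\kappa-d_i$ satisfy $\sum_i\xi_i=\kappa+\Lambda$ and

$$\sum_i\xi_i^2\le\operatorname{tr}(\kappa I-L)^2\le\kappa^2+\sum_{j\ge2}(\kappa-\operatorname{Re}\lambda_j)^2\le\kappa^2+(\kappa-1)\Lambda.$$

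By the Cauchy–Schwarz inequality,

$$\sum_{i\notin A}\xi_i\le\sqrt{(m+1)\big(\kappa^2+(\kappa-1)\Lambda\big)}\le\kappa\sqrt N+\frac{(m+1)(\kappa-1)+\Lambda}{2}.$$

Hence $\sum_{i\in A}\xi_i\ge X/2-\kappa\sqrt N$. Using $\log d_i\le\log\kappa-\xi_i/\kappa$, we get

$$\log\det L_A\le\sum_{i\in A}\log d_i\le(N-1-m)\log\kappa-\frac{X}{2\kappa}+\sqrt N.$$

Let $c=\log\kappa/(\kappa-1)$. The logarithm lies above its chord on $[1,\kappa]$, so

$$\log\tau\ge\sum_{j\ge2}\log\operatorname{Re}\lambda_j\ge(N-1)\log\kappa-c\Lambda.$$

Subtraction gives $\log(\det L_A/\tau)\le c'X+\sqrt N$, where $c'=c-1/(2\kappa)$.

It remains to prove $c'\ge1/\theta$. Put $u=1-1/\kappa$. From $\log\kappa\ge u+u^2/2$ we get $c'\ge(1+u)/(2\kappa)$. Since $\log(1+u)\ge u/2$,

$$\log(1/c')-1\le\log\kappa+\log2-1-\log(1+u)\le\log\kappa-u/2=(\kappa-1)c'.$$

Thus $x=1/c'$ satisfies $x(\log x-1)\le\kappa-1$, and (1) implies $x\le\theta$. ∎

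## 3 Problem Formulation

Let $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $h_k=t_{k+1}-t_k\in(0,\bar h)$. The positions and velocities $p,v\in\mathbb R^N$ obey the closed loop of [1]:

$$\dot p=v,\qquad \dot v=-L_k\big(k_p\,p(t_k)+k_v\,v(t_k)\big),\qquad t\in[t_k,t_{k+1}). \tag{3}$$

**Definition 1.** A gain is *safe* for a class $\mathcal G$ of Laplacians if $\operatorname{osc}p(t)+\operatorname{osc}v(t)\to0$ for every initial state, every such sampling sequence, and every sequence $L_k\in\mathcal G$. It *guarantees the rate* $\rho>0$ if this quantity is always $O(e^{-\rho t})$. Its *damping* is $\delta=\alpha k_v^2/k_p$.

Dividing the Laplacians by $\alpha$ and multiplying the gains by $\alpha$ changes neither (3) nor $\delta$. We therefore work with $\alpha=1$ and $\beta=\kappa$. We write $\Delta(\mathcal G)$ for the infimum of $\delta$ over safe gains, and $\rho(\mathcal G)$ for the supremum of the guaranteed rates.

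Fixed graphs already link the rate to the damping.

**Lemma 3.** *A gain that is safe for $\mathcal A_N$ satisfies $k_p>0$ and $0<k_v\le2/(\kappa\bar h)$. For any fixed $L\in\mathcal L_N$ and any constant period $h<\bar h$, its disagreement dynamics have an eigenvalue with*

$$|z|\ge1-\frac{4h}{\kappa\bar h\delta}.$$

*It cannot guarantee a rate larger than $4/(\kappa\bar h\delta)$ on $\mathcal A_N$.*

*Proof.* A Laplacian eigenvalue $\lambda\neq0$ contributes the characteristic polynomial

$$\chi(z)=(z-1)^2+\lambda hk_v(z-1)+\tfrac12\lambda h^2k_p(z+1).$$

For a directed star with weights $\kappa$, stability requires $\chi(1)>0$, $\chi(0)<1$ and $\chi(-1)>0$ at $\lambda=\kappa$. These say that $k_p>0$, $k_v>hk_p/2$ and $\kappa hk_v<2$. Letting $h\to\bar h$ proves the first claim.

For any $\lambda\ne0$, the roots of $\chi$ satisfy

$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{\chi'(1)}{\chi(1)}=\frac{k_v}{hk_p}+\frac12.$$

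So one root has $|1-z|\le2hk_p/k_v=2hk_v/\delta\le4h/(\kappa\bar h\delta)$. A guaranteed rate $\rho$ requires $|z|\le e^{-\rho h}$. Letting $h\to0$ gives the last claim. ∎

From now on $k_p,k_v>0$. Put $y=p+(k_v/k_p)v$ and $\sigma=k_vh_k$. One step of (3) is exactly

$$p^+=p+\frac\sigma\delta\Big[\big(I-\tfrac\sigma2L_k\big)y-p\Big],\qquad y^+=(I-\sigma L_k)y+p^+-p. \tag{4}$$

With time measured in units of $1/k_v$, this agrees up to $O(\sigma^2)$ with an Euler step for

$$p'=\frac{y-p}{\delta},\qquad y'=\frac{y-p}{\delta}-Ly. \tag{5}$$

The consensus subspace $\{p,y\in\mathbb R\mathbf 1\}$ is invariant under (4), and products of steps have only the eigenvalue $1$ on it. Consequently, if the transition matrix of a periodic schedule has an eigenvalue outside the unit circle, the disagreement diverges for some initial state.

As in [1], we seek coordinates in which every step is a contraction. Here the Euclidean norm is replaced by a seminorm adapted to the graph class.

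**Lemma 4.** *Let $a,s>0$ with $as\le1$. Suppose a seminorm with kernel $\mathbb R\mathbf 1$ satisfies $|(I-sL)x|\le(1-as)|x|$ for all $x$ and all $L\in\mathcal G$. Then the gain*

$$k_v=s/\bar h,\qquad k_p=ak_v^2/4$$

*is safe for $\mathcal G$, has damping $4/a$, and guarantees the rate $as/(8\bar h)$.*

*Proof.* Convexity gives $|(I-\sigma L)x|\le(1-a\sigma)|x|$ for $0\le\sigma\le s$. Put $\eta=\sigma/\delta=a\sigma/4\le1/4$. By (4),

$$|p^+|\le(1-\eta)|p|+\eta|y|,\qquad |y^+|\le(1-3\eta)|y|+\eta|p|.$$

Hence $\max\{|p|,2|y|\}$ is multiplied by at most $1-\eta/2\le e^{-as h_k/(8\bar h)}$. The same calculation, with $t-t_k$ in place of $h_k$, covers the times between samples. ∎

For symmetric graphs, the Euclidean distance from $\mathbb R\mathbf 1$ works with $a=1$ and $s=1/\kappa$. Thus damping $4$ suffices for every $N$, in agreement with the size-independent design of [1].

## 4 Main Results

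We first construct a safe gain for the whole class $\mathcal L_N$. We then show that its exponent cannot be improved, even on $\mathcal A_N$.

### 4.1 Sufficient Damping

For $f\in(0,1)^N$, define

$$g_i=f_i(1-f_i),\qquad R_{ij}=\frac{g_j+(f_j-f_i)^2}{g_i},\qquad D_i=\sum_jw_{ij}R_{ij},\qquad \Psi(f)=\sum_i\log g_i.$$

These quantities are unchanged when $f$ is replaced by $\mathbf 1-f$.

**Lemma 5.** *Let $L\in\mathcal L_N$ and $0<\epsilon<1/4$. Suppose $\min f\le2\epsilon$ and $\max f\ge1-2\epsilon$. Then there are sets $\Pi,A\subset V$ with $|A|=N-1-|\Pi|$ such that*

$$\tau\le16N\epsilon\,\det L_A\prod_{i\in\Pi}D_i.$$

*Proof.* Let $S=\{i:f_i\ge1/2\}$. Replacing $f$ by $\mathbf 1-f$ if necessary, we may assume that the spanning trees rooted in $S$ have total weight at least $\tau/2$. Fix a node $i_0$ with $f_{i_0}\le2\epsilon$.

Consider a tree with root $o\in S$. Follow its edges from $i_0$ until $S$ is first reached. This gives a simple path $\pi=(i_0,\dots,i_m)$. Put $\Pi=\{i_0,\dots,i_{m-1}\}$ and $A=V\setminus(\Pi\cup\{o\})$. The remaining edges of the tree form a map on $A$ without cycles. Writing $w(\pi)$ for the product of the weights along $\pi$, Theorem 1 gives

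$$\frac\tau2\le\sum_{o\in S}\sum_\pi w(\pi)\det L_A. \tag{6}$$

Every edge has $R_{ij}\ge g_j/g_i$. On the last edge of $\pi$ we have $f_i<1/2\le f_j$, and therefore

$$g_iR_{ij}\ge g_j+(f_j-1/2)^2=1/4.$$

The product of the $R_{ij}$ along $\pi$ is thus at least $1/(4g_{i_0})\ge1/(8\epsilon)$. For a path of positive weight, it follows that

$$w(\pi)\le8\epsilon\,\Pr(\pi)\prod_{i\in\Pi}D_i,\qquad \Pr(\pi):=\prod_{(i,j)\in\pi}\frac{w_{ij}R_{ij}}{D_i}.$$

Here $\Pr(\pi)$ is the probability that a Markov chain with transitions $w_{ij}R_{ij}/D_i$, started at $i_0$, follows $\pi$. The paths stop on first reaching $S$, so these events are disjoint and $\sum_\pi\Pr(\pi)\le1$. Substitute in (6) and choose the pair $(o,\pi)$ that maximizes $\det L_A\prod_{i\in\Pi}D_i$. ∎

Now fix

$$s=\frac1{2\kappa N},\qquad \epsilon=\frac{e^{-\gamma(N+1)-E_N}}{50N},\qquad M=\left\lceil\frac Ns\log\frac2\epsilon\right\rceil. \tag{7}$$

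By (2), $sd_i\le1/2$. Thus $I-sL$ is row stochastic for all $L\in\mathcal L_N$.

**Lemma 6.** *Let $L\in\mathcal L_N$ and $f\in(0,1)^N$. If $\min f\le2\epsilon$ and $\max f\ge1-2\epsilon$, then*

$$\Psi\big((I-sL)f\big)>\Psi(f)+s.$$

*Proof.* Let $f^+=(I-sL)f$ and $g_i^+=f_i^+(1-f_i^+)$. We have

$$(1-2f_i)(f_j-f_i)=g_j-g_i+(f_j-f_i)^2,\qquad (Lf)_i^2\le d_i\sum_jw_{ij}(f_j-f_i)^2.$$

Expanding $g_i^+=g_i-s(1-2f_i)(Lf)_i-s^2(Lf)_i^2$ therefore gives

$$\begin{aligned}
g_i^+&\ge(1-sd_i)g_i+s\sum_jw_{ij}\big[g_j+(1-sd_i)(f_j-f_i)^2\big]\\
&\ge(1-sd_i)(1+sD_i)\,g_i.
\end{aligned}$$

Suppose that $\Psi(f^+)\le\Psi(f)+s$, and put $H_i=s^{-1}\log(1+sD_i)\ge0$. We use $-\log(1-x)\le x+x^2$ on $[0,1/2]$, together with (2), to obtain

$$\sum_iH_i\le1+\sum_i(d_i+sd_i^2)\le\operatorname{tr}L+2\kappa,\qquad s\sum_iH_i\le1. \tag{8}$$

Take $\Pi$ and $A$ from Lemma 5, and let $m=|\Pi|$. Since $\tau>0$, we have $\det L_A>0$ and $D_i>0$ on $\Pi$. Moreover, $D_i\le H_ie^{sH_i}$. The tangent to the logarithm at $\theta$ and equation (1) give

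$$\log D_i\le\log\theta-1+\frac{H_i}\theta+sH_i=\frac{\kappa-1+H_i}{\theta}+sH_i\qquad(i\in\Pi).$$

Combining Lemma 5, Lemma 2 and (8),

$$\begin{aligned}
\log\frac1{16N\epsilon}&\le\frac{m(\kappa-1)+\operatorname{tr}L+2\kappa}{\theta}+1+\frac{(N-1)\kappa-\operatorname{tr}L-m(\kappa-1)}{\theta}+E_N\\
&=\gamma(N+1)+E_N+1.
\end{aligned}$$

This contradicts (7), because $50/16>e$. ∎

The path length and the trace both cancel in the last display. This is what produces a single exponent for the entire class.

**Theorem 2.** *With the constants (7), the gain*

$$k_v=\frac{1}{2\kappa N\bar h},\qquad k_p=\frac{\epsilon\,k_v}{4M\bar h}$$

*is safe for $\mathcal L_N$. Its damping is $4Ms/\epsilon$, and it guarantees the rate $\epsilon/(8M\bar h)$.*

*Proof.* Let $f(k+1)=(I-sL_k)f(k)$ with $L_k\in\mathcal L_N$, where $\min f(0)=\epsilon$ and $\max f(0)=1-\epsilon$. All entries remain in $[\epsilon,1-\epsilon]$. Hence

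$$-N\log(2/\epsilon)\le\Psi(f(k))<0.$$

If $\operatorname{osc}f(k)>1-3\epsilon$, then Lemma 6 applies and $\Psi$ increases by more than $s$. By the choice of $M$, this cannot happen for all $k<M$. Since the oscillation never increases,

$$\operatorname{osc}f(M)\le1-3\epsilon\le(1-\epsilon)\operatorname{osc}f(0).$$

Every nonconstant vector is obtained from such an $f(0)$ by scaling and adding a multiple of $\mathbf 1$. So Lemma 1 applies to the matrices $I-sL$. Lemma 4 with $a=\epsilon/(Ms)$ finishes the proof. ∎

### 4.2 Necessary Damping

Small values of $\delta$ are excluded by imitating a directed ring, whose instability is known [3, 4].

**Lemma 7.** *If $N\ge3$ and $0<\delta<\frac{N}{2(N-1)}\cot^2(\pi/N)$, then the gain is not safe for $\mathcal A_N$.*

*Proof.* Deleting one edge from the directed ring with unit weights gives a path in $\mathcal A_N$. The average of these $N$ path Laplacians has the eigenvalue $\ell=\frac{N-1}N(1-e^{2\pi\mathrm i/N})$, for which

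$$\frac1\ell=\frac{N}{2(N-1)}\big(1+\mathrm i\cot(\pi/N)\big).$$

The corresponding eigenvalues of (5) solve $z^2+\ell z+\ell/\delta=0$, or equivalently

$$(1/z+\delta/2)^2=\delta^2/4-\delta/\ell.$$

A number $\omega$ has a square root with real part greater than $\delta/2$ exactly when $\operatorname{Re}\omega+(\operatorname{Im}\omega)^2/\delta^2>\delta^2/4$. Thus a root with $\operatorname{Re}z>0$ exists when $\delta\operatorname{Re}(1/\ell)<(\operatorname{Im}(1/\ell))^2$, which is our hypothesis.

Apply the $N$ paths cyclically with a constant step $\sigma$. The transition matrix of one round has an eigenvalue $1+N\sigma z+o(\sigma)$. For small $\sigma$, it lies outside the unit circle. ∎

For $N\ge60$, the threshold in Lemma 7 exceeds $N^2/(2\pi^2)-1/2>3N$.

For larger damping we use one leader and $n=N-1$ followers. Some followers form a queue that climbs toward the leader, each listening to the next. A follower leaving the front is pulled back, with in-degree $\kappa$, and rejoins at the rear. Assume $N\ge\max\{60,2\theta\}$, and define

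$$\frac1{1+\nu}=\frac1\theta-\frac1N,\qquad \phi=\frac{\kappa}{\kappa+\nu},\qquad m=\lfloor\phi n\rfloor-2. \tag{9}$$

Note that $\theta+1/N<1+\nu\le2\theta$.

**Lemma 8.** *If $3N\le\delta\le\theta^{m-1}/(4\kappa N)$, then the gain is not safe for $\mathcal A_N$.*

*Proof.* The hypothesis implies $m\ge1$. Put

$$b=\frac{\log\theta}{\nu}<1,\qquad T=nb,\qquad Y_0=\frac{1-1/\delta}{1+\nu},\qquad r=\frac{Y_0}{4N\delta}.$$

Then $\theta^{-2}\le Y_0<1/e$.

**Step 1: a periodic profile.** We construct continuous $T$-periodic functions $P,Y$ with values in $[0,1]$ that satisfy

$$P'=\frac{Y-P}{\delta}+r(1-P). \tag{10}$$

Write

$$B=\frac{Y-P}{\delta}+r(1-Y),\qquad U=Y'-B.$$

As long as $Y\in[0,1]$, equation (10) keeps $P$ in $[0,1]$, and $|B|\le1/\delta$. Given $P(0)\in[0,1]$, define $Y$ in three phases.

*Front, $0\le t<b$.* Solve $Y'=1-Y+B$ together with (10), starting from $Y(0)=Y_0$. Thus $U=1-Y$. The derivative of $Y$ is positive at $Y=Y_0$, and $|B|\le1/\delta$. It follows that

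$$Y_0\le Y(t)\le1-(1-Y_0)e^{-t}+1/\delta<1\qquad(0\le t\le b). \tag{11}$$

*Return, $b\le t<(n-m)b$.* Let $Y(t)=Y(b)e^{-\mu(t-b)}$, where $\mu>0$ is chosen so that this phase ends at $Y_0\theta^{-m}$. Since $Y(b)/Y_0\le\theta^2$ and $\nu\phi=\kappa(1-\phi)$,

$$\mu\le\frac{\nu(m+2)}{n-m-1}\le\kappa\,\frac{(1-\phi)n}{(1-\phi)n+1}\le\kappa-\frac\kappa N\le\kappa-\frac1\delta. \tag{12}$$

*Climb, $(n-m)b\le t\le T$.* Let $Y(t)=Y_0e^{\nu(t-T)}$. This phase starts at $Y_0\theta^{-m}$ and ends at $Y_0$.

The map $P(0)\mapsto P(T)$ is continuous and sends $[0,1]$ into itself. Choose a fixed point and extend both functions periodically.

We also need a lower bound on $P$. Integrate $P'\ge(Y-P)/\delta$ over one period, using $\int_0^TY\ge bY_0$ and $T/\delta<1$. This gives

$$P\ge\frac{bY_0/\delta}{e^{T/\delta}-1}\ge\frac{Y_0}{2n}\ge2r\delta,\qquad\text{and hence}\qquad B\le\frac Y\delta-r. \tag{13}$$

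**Step 2: the graphs.** Give follower $i\in\{1,\dots,n\}$ the values $Y_i(t)=Y(t+ib)$, $P_i(t)=P(t+ib)$ and $U_i(t)=U(t+ib)$. The leader is node $N$. It has no neighbors and has $Y_N=P_N=1$. At each time one follower is at the front, $m$ are climbing, and the others are returning. We choose weights so that

$$U_i=\sum_jw_{ij}(Y_j-Y_i). \tag{14}$$

The front follower listens to the leader with weight $1$, which gives (14).

Every other follower $i$ listens to the leader and to one follower $j$, with total weight $d_i$. Put $Z=Y_i+U_i/d_i$. If $Y_j\le Z\le1$, then the weights

$$w_{ij}=d_i\frac{1-Z}{1-Y_j},\qquad w_{iN}=d_i-w_{ij}$$

are nonnegative and satisfy (14). We verify $Y_j\le Z\le1$ in each case, with $B$ evaluated at the phase of follower $i$.

*A climbing follower.* Take $d_i=1$, and let $j$ be the follower whose phase is ahead by $b$. Then

$$Z=(1+\nu)Y_i-B\le(1+\nu)Y_0+1/\delta=1.$$

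If $j$ is also climbing, (13) gives $Z\ge(1+\nu-1/\delta)Y_i\ge\theta Y_i=Y_j$.

Otherwise $j$ is at the front, at some phase $t\in[0,b)$, and $Y_i=Y_0e^{\nu t}/\theta$. By (9) and $\delta\ge3N$, we have $(1-1/\delta)/\theta\ge1/(1+\nu)+2/\delta$. Therefore

$$Z\ge\frac{1-1/\delta}{\theta}e^{\nu t}-\frac1\delta\ge\frac{1+\nu t}{1+\nu}+\frac1\delta\ge1-(1-Y_0)e^{-t}+\frac1\delta\ge Y_j.$$

The last two inequalities use $Y_0\le1/(1+\nu)$, $e^{-t}\ge1-t$ and (11).

*A returning follower.* Take $d_i=\kappa$, and let $j$ be the lowest climbing follower. Then $Y_j\le Y_0\theta^{1-m}$. By (12), (13) and the upper bound on $\delta$,

$$Z=Y_i-\frac{\mu Y_i+B}{\kappa}\ge\frac r\kappa=\frac{Y_0}{4\kappa N\delta}\ge Y_0\theta^{1-m}\ge Y_j.$$

Also $B\ge(Y_i-1)/\delta$, so $Z\le Y_i+(1-Y_i)/(\kappa\delta)\le1$.

Order the nodes as follows: the leader, the front follower, the climbers from highest to lowest, and the returning followers. Each node listens only to earlier ones. We have thus obtained a bounded, piecewise continuous, $T$-periodic Laplacian $L(t)\in\mathcal A_N$.

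**Step 3: divergence.** By (10) and (14), the functions

$$p_i(t)=e^{rt}(P_i(t)-1),\qquad y_i(t)=e^{rt}(Y_i(t)-1)$$

form a nonzero solution of (5) with this $L(t)$. The transition matrix over one period therefore has the eigenvalue $e^{rT}>1$.

Use (4) with $\sigma=T/J$ and $L_k=L(k\sigma)$. As $J\to\infty$, the product of the $J$ steps converges to that transition matrix, by convergence of Euler's method. For large $J$, the sampling period is below $\bar h$ and the product has an eigenvalue outside the unit circle. ∎

Lemmas 3, 7 and 8 together give an explicit lower bound.

**Theorem 3.** *Let $N\ge\max\{60,2\theta\}$, and let $m$ be given by (9). Every gain that is safe for $\mathcal A_N$ has*

$$\delta>\frac{\theta^{m-1}}{4\kappa N}.$$

### 4.3 The Exponent

The two bounds match.

**Theorem 4.** *Fix $\kappa\ge1$ and $\bar h>0$, and let $\mathcal A_N\subseteq\mathcal G_N\subseteq\mathcal L_N$. Safe gains for $\mathcal G_N$ exist for every $N$. There are constants $c,C>0$, depending only on $\kappa$, such that for all large $N$,*

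$$\frac cN\,e^{\gamma N}\le\Delta(\mathcal G_N)\le\exp\left(\gamma N+\frac{CN\log\log N}{\log N}\right).$$

*Moreover,*

$$\lim_{N\to\infty}\frac{\log\Delta(\mathcal G_N)}{N}=-\lim_{N\to\infty}\frac{\log\rho(\mathcal G_N)}{N}=\gamma.$$

*Proof.* In (7) we have $M=O(N^3)$ and $\log(1/\epsilon)=\gamma N+O(E_N)$. Theorem 2 thus gives existence, the upper bound on $\Delta$, and $\rho(\mathcal G_N)\ge e^{-(\gamma+o(1))N}$.

In (9) we have $\nu=\theta-1+O(1/N)$. Equation (1) says that $\kappa+\theta-1=\theta\log\theta$. Hence

$$m\log\theta=\frac{\kappa N\log\theta}{\kappa+\theta-1}+O(1)=\gamma N+O(1).$$

Theorem 3 gives the lower bound on $\Delta$. Finally, Lemma 3 gives $\rho(\mathcal G_N)\le4/(\kappa\bar h\,\Delta(\mathcal G_N))$. ∎

**Corollary 1.** *Let $\Omega$ be a compact convex subset of the open right half-plane that is symmetric about the real axis. Write $\Omega\cap\mathbb R=[\alpha,\beta]$. Then Theorem 4 holds, with $\kappa=\beta/\alpha$, for the class of all Laplacians with $\lambda_2,\dots,\lambda_N\in\Omega$.*

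*Proof.* Convexity and symmetry imply $\operatorname{Re}z\in[\alpha,\beta]$ for all $z\in\Omega$. After division by $\alpha$, the class lies between $\mathcal A_N$ and $\mathcal L_N$. ∎

In particular, requiring the eigenvalues to be real does not improve the exponent. By Lemma 3, a safe gain is also exponentially slow on every fixed graph of the class under uniform sampling, even if no switching ever occurs.

The exponential cost disappears for weight-balanced graphs, that is, when $\mathbf 1^TL=0$. In that case $I-sL$ is doubly stochastic. For $x\perp\mathbf 1$, Lemma 6 of [10] gives

$$s\,x^TLx\ge\frac{1}{1800}\left(\frac{s}{N+\log N}\right)^2\|x\|^2.$$

Since $\|Lx\|^2\le2\max_id_i\;x^TLx$, we also have $\|(I-sL)x\|^2\le\|x\|^2-s\,x^TLx$. Lemma 4 then shows that damping $O(\kappa N^3)$ suffices for the weight-balanced members of $\mathcal L_N$.

## 5 Numerical Examples

The numbers below are evaluations of the formulas above.

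**Example 1.** In terms of the Lambert function, $\theta=\exp\big(1+W((\kappa-1)/e)\big)$. The table lists the exponential base $e^\gamma$ of the required damping. The last two rows use the eigenvalue ratios of the examples in [1].

| $\kappa$ | $\theta$ | $\gamma$ | $e^\gamma$ |
|---|---|---|---|
| 1 | 2.718 | 0.368 | 1.44 |
| 2 | 3.591 | 0.557 | 1.75 |
| 12 | 9.102 | 1.318 | 3.74 |
| 20 | 12.47 | 1.604 | 4.97 |

As $\kappa\to\infty$, we have $e^\gamma\sim\kappa/(e\log\kappa)$.

**Example 2.** The second example of [1] has $N=100$, $[\alpha,\beta]=[5,60]$ and $\bar h=1$. It uses the gain $[0.0013\ \ 0.032]$ on symmetric graphs, for which $\delta\approx3.94$.

Now admit directed graphs with the same eigenvalue interval. The threshold of Lemma 7 is about $4.25$ at $N=9$, so this gain already fails for nine agents. At $N=100$, formula (9) gives $\nu\approx9.014$ and $m=54$. By Theorem 3, every safe gain then has

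$$\delta>\frac{\theta^{53}}{4800}>10^{47}.$$

By Lemma 3, no such gain guarantees a rate above $10^{-47}$.

## 6 Conclusion

A strip containing the nonzero Laplacian eigenvalues is enough information to design a static consensus gain for $N$ double integrators under nonuniform sampling and arbitrary directed switching. The required damping grows exponentially in $N$, and the best guaranteed rate decays with the same exponent $\gamma=\kappa/\theta$. Acyclic graphs with two neighbors per agent already attain this exponent. Cycles, complex eigenvalues and arbitrarily small weights do not increase it.

The lower bound uses the freedom, present in the model of [1], to sample and switch arbitrarily fast. It would be useful to determine how the exponent changes when a minimum dwell time is imposed. The subexponential factor in Theorem 4 also remains to be identified.

## References

1. U. Sevim and L. Goren-Sumer. Consensus of double integrator multiagent systems under nonuniform sampling and changing topology. arXiv:2212.02922, 2022.
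2. W. Ren and R. W. Beard. *Distributed Consensus in Multi-vehicle Cooperative Control.* Springer, 2008.
3. W. Yu, G. Chen and M. Cao. Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems. *Automatica*, 46:1089–1095, 2010.
4. E. Tegling, B. Bamieh and H. Sandberg. Scale fragilities in localized consensus dynamics. *Automatica*, 153, 2023. arXiv:2203.11708.
5. M. E. Valcher and I. Zorzan. On the consensus of homogeneous multi-agent systems with arbitrarily switching topology. *Automatica*, 84:79–85, 2017.
6. G. Wen and V. Ugrinovskii. Distributed consensus of linear multi-agent systems with switching directed topologies. arXiv:1409.5519, 2014.
7. M. Cao, A. S. Morse and B. D. O. Anderson. Reaching a consensus in a dynamically changing environment: convergence rates, measurement delays, and asynchronous events. *SIAM J. Control Optim.*, 47:601–623, 2008.
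8. B. Charron-Bost, M. Függer and T. Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. In *Proc. ICALP*, 2015.
9. A. Olshevsky and J. N. Tsitsiklis. Convergence speed in distributed consensus and averaging. *SIAM J. Control Optim.*, 48:33–55, 2009.
10. J. C. Mehta and L. J. Schulman. Edge expansion and spectral gap of nonnegative matrices. In *Proc. SODA*, 2020. Numbering as in arXiv:1909.12497.
11. S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 3:319–329, 1982.
12. G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.*, 22:379–381, 1960.
13. R. Loewy and D. London. A note on an inverse problem for nonnegative matrices. *Linear and Multilinear Algebra*, 6:83–90, 1978.
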